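\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lem]{Definition}
\newtheorem{rem}[lem]{Remark}
\newtheorem{example}[lem]{Example}
\newcommand{\bR}{\mathbb R}
\newcommand{\bT}{\mathbb T}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\gn}{\mathfrak n}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Bx}{Box}

\title[Good points of arbitrary depth]{Good points of arbitrary depth for non-linear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B03, 93B05, 34H05}
\keywords{Controllability along a trajectory; secondary distribution; surrogate fields; nilpotent approximation}

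\begin{document}

\begin{abstract}
We consider a control system $\dot q=f(t,q,w)$ which is real analytic, or smooth with locally finitely generated bracket modules, together with a fixed field of reference solutions. A point of the extended space-time is \emph{good} if small perturbations of the reference solution ending there fill, with maximal rank, a neighbourhood of the point in its leaf. Giannotti, Spiro and Zoppello gave sufficient conditions for goodness when brackets of depth at most two span the leaf. We prove three criteria with no bound on the depth. The first contains theirs. It shows in particular that a system is good at all points if each of its controls, taken alone, is good at all points. The second is necessary and sufficient for goodness with attainable sets of optimal size: it reduces this property to finitely many sign conditions, one for each order of variation. The third yields goodness of optimal size from the vanishing of certain traces of quadratic brackets and from a spanning condition.
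\end{abstract}
\maketitle

\section{Introduction}

It is an old problem to decide, by means of Lie brackets, whether a given solution of a control system ends in the interior of the attainable set. For systems that need not be affine in the controls, Giannotti, Spiro and Zoppello \cite{GSZ,GSZ2} recast it as a question on the orbits of a distribution, which they named \emph{secondary}. They called a point \emph{good} when the attainable points fill its local orbit, and they proved two sufficient conditions for goodness. Both require that brackets of depth at most two span the orbit. They left open the case of higher depth, the size of the attained neighbourhoods and the role of real analyticity. This paper deals with these three questions.

Consider a smooth system $\dot q=f(t,q,w)$, with $q\in\bR^n$ and $w$ in an open set $\mathcal K\subset\bR^m$, and let $\cM=\bR\times\bR^n\times\mathcal K$. Let $W_1,\dots,W_m$ be local generators of the distribution spanned by the $\partial/\partial w^\alpha$, and let $\bT$ be a vector field equal to $\partial/\partial t+f^i\partial/\partial q^i$ modulo this distribution. \emph{The field $\bT$ is fixed throughout}, and its integral curves are the reference solutions. Denoting flows by $\Phi^X_s$, we set
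$$W^{(k)}_\alpha=\ad_\bT^kW_\alpha,\qquad W^\tau_\alpha=\Phi^\bT_{\tau*}W_\alpha .$$
The $W^{(k)}_\alpha$ generate the module $V^{II}$ of the secondary distribution, and the $W^\tau_\alpha$ are the \emph{surrogate fields} of \cite{GSZ}. For $J\subset\{1,\dots,m\}$, let $\cL^J$ be the module generated by the $W^{(k)}_\alpha$ with $\alpha\in J$ and by their iterated brackets. The \emph{depth} of a bracket is the number of its entries. We drop $J$ from all notation when $J=\{1,\dots,m\}$.

\emph{Our standing assumption is that the modules $\cL^J$ are locally finitely generated.} This is true if the data are real analytic, or if these modules have constant rank. Theorems B and C use it only for $\cL$. The leaf of $\cL^J$ through $y$ is denoted by $\cS^J(y)$.

A \emph{word} $u$ is a finite list of triples $(\alpha_i,\tau_i,s_i)$, with \emph{letters} $\alpha_i$, \emph{amplitudes} $s_i\in\bR$ and \emph{delays} $\tau_1>\dots>\tau_p>0$. It determines the local diffeomorphism
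\begin{equation}\label{word}
\Phi_u=\Phi^{W^{\tau_p}_{\alpha_p}}_{s_p}\circ\dots\circ\Phi^{W^{\tau_1}_{\alpha_1}}_{s_1}.
\end{equation}
The point $\Phi_u(y)$ is the endpoint obtained from the reference solution ending at $y$ by letting the control jump at $\tau_1,\dots,\tau_p$ units of time before the end. We say that $y$ is \emph{$J$-good} if words with letters in $J$ and arbitrarily small delays cover a neighbourhood of $y$ in $\cS^J(y)$, with maximal rank and remaining arbitrarily close to $y$ (Definition \ref{good}).

A sequence $(J_1,\dots,J_\ell)$ of sets of letters is \emph{admissible at $y_o$} if
\begin{itemize}[leftmargin=20pt]
\item $y_o$ is $J_1$-good;
\item there are $\sigma_o>0$ and a neighbourhood $\cU_o$ of $y_o$ such that, for $2\le i\le\ell$, the point $\Phi^\bT_{-\sigma}(y)$ is $J_i$-good whenever $0<\sigma<\sigma_o$ and $y\in\cU_o\cap\cS^{J_1\cup\dots\cup J_{i-1}}(y_o)$.
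\end{itemize}
The empty sequence is admissible too. An \emph{admissible bracket} is a field $A_1\cdots A_\ell\,W^{(j)}_\beta$, where $\beta$ and $j$ are arbitrary, $(J_1,\dots,J_\ell)$ is admissible and each $A_i$ is a product of operators $\ad W^{(k)}_\alpha$ with $\alpha\in J_i$.

\medskip
\noindent{\bf Theorem A.} {\it If the values at $y_o$ of the admissible brackets span $T_{y_o}\cS(y_o)$, then $y_o$ is good. In particular, suppose that every letter belongs to a set $J$ such that all points near $y_o$ are $J$-good. Then all points near $y_o$ are good.}
\medskip

For a fixed $\bT$, the criteria of \cite[Thm.~B]{GSZ} fall within the case in which the brackets have depth at most two, $\ell\le1$, and $J_1$ is a single letter which is good by the linear test (Remark \ref{contains}).

The second result is an exact criterion. Fix positive integer weights $l_1,\dots,l_m$. The brackets of surrogate fields of weight at most $k$ span a space $F_k$ at $y_o$, and these spaces form a flag $F_1\subset\dots\subset F_\mu=T_{y_o}\cS(y_o)$. The leaf has an adapted chart $x=(x_1,\dots,x_\mu)$, with $x_k\in E_k=F_k/F_{k-1}$ (see \S\ref{model}). Let $r\cdot u$ be the word $u$ with amplitudes $r^{l_{\alpha_i}}s_i$. The \emph{variations} $P_k(u)\in E_k$ and the \emph{size} $\|u\|$ are defined by
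$$x_k\big(\Phi_{r\cdot u}(y_o)\big)=r^kP_k(u)+o(r^k),\qquad \|u\|=\max_\alpha\Big(\sum_{\alpha_i=\alpha}|s_i|\Big)^{1/l_\alpha}.$$
Put $\Bx(r)=\{|x_k|\le r^k\text{ for all }k\}$. Words of small size $r$ always send $y_o$ into $\Bx(Cr)$, for a constant $C$. We call $y_o$ \emph{sharply good} if this bound is attained. That is, for every $T>0$ there is $C$ such that, for small $r$, each point of $\Bx(r)$ equals $\Phi_u(y_o)$ for a word with delays in $(0,T)$ and $\|u\|\le Cr$.

An \emph{obstruction of order $k$} is a non-zero $\lambda\in E_k^*$ such that, for some $T>0$ and all words with delays in $(0,T)$,
$$P_1(u)=\dots=P_{k-1}(u)=0\quad\Longrightarrow\quad\lambda\big(P_k(u)\big)\ge0 .$$

\medskip
\noindent{\bf Theorem B.} {\it For any weights and any $\mu$, the following are equivalent:
\begin{itemize}[leftmargin=22pt]
\item[(1)] $y_o$ is sharply good;
\item[(2)] there is no obstruction of order $k$, for $1\le k\le\mu$;
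\item[(3)] for every $T>0$ there is a word with delays in $(0,T)$ at which $P=(P_1,\dots,P_\mu)$ vanishes and is a submersion with respect to the amplitudes.
\end{itemize}
They imply that $y_o$ is good. If they fail and all weights are $1$, the least order of an obstruction is even.}
\medskip

For unit weights and $\mu\le3$, sharp goodness is therefore decided by the second variation alone (Corollary \ref{three}).

The third result is explicit. Let $V_0$ be the module generated by the $W_\alpha$ near $y_o$, and write $[V,V]$ for the module generated by the brackets of two fields of $V$. We call $V_0\subset V_1\subset\dots\subset V_\nu$ a \emph{trace chain} if each $V_{i+1}$ is generated by $V_i$ and by fields $[\bT,X_1],\dots,[\bT,X_p]$, where $X_j\in V_i$ and
\begin{equation}\label{trace}
[\bT,Y]+\sum_{j=1}^p\big[X_j,[\bT,X_j]\big]\in V^{II}+[V_i,V_i]\qquad\text{for some }Y\in[V_i,V_i].
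\end{equation}

\medskip
\noindent{\bf Theorem C.} {\it Let all weights be $1$. Suppose that there is a trace chain such that, for every $d$, the brackets of depth at most $d$ of fields of $V_\nu$ span $F_d$ at $y_o$. Then $y_o$ is sharply good. In particular, if the data are real analytic and
\begin{equation}\label{simple}
\sum_{\alpha=1}^m\big[W^{(k)}_\alpha,W^{(k+1)}_\alpha\big]\in V^{II}\qquad\text{for all }k\ge0,
\end{equation}
then every point is sharply good, whatever its depth.}
\medskip

These results should also be compared with the theory of control-affine systems. There, the general criteria of arbitrary order are those of Sussmann \cite{Su}, Bianchini and Stefani \cite{BS1,BS2}, Agrachev and Gamkrelidze \cite{AG} and, most recently, Beauchard and Marbach \cite{BM}. They are sufficient conditions, and they require certain bad brackets, of all orders, to be compensated by lighter ones. Theorem A uses no weights, and in Theorem C the bad brackets may remain uncompensated at every even order. Examples are given in \S\ref{examples}.

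The closest result to Theorem C is due to Beauchard and Pozzoli \cite{BP}; see also \cite{BBM}. Under a rank condition and a finiteness condition, they obtain small-time global controllability with unbounded controls. They assume that \emph{each} quadratic bracket vanishes, or is already known to be realisable in both directions. Theorem C uses small controls along a trajectory and constrains only a \emph{sum} of quadratic brackets.

As for Theorem B, the passage from a controllable homogeneous model to the given system, that is (3)$\Rightarrow$(1), is classical \cite{He,Su,BS1}. Second order sign conditions are classical as well \cite[Ch.~20]{AS}; see also \cite{Gh}. Characterisations through sets of high order variations are found in \cite{Fr,AL}. The point of Theorem B is that, at every order and along a non-stationary solution, a failure of sharp goodness is always caused by a single scalar inequality.

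Our proofs borrow several ideas. Theorem A iterates Coron's return method \cite{Co} by a maximal rank argument in the manner of Krener \cite{Kr}. Motions of simpler subsystems were also concatenated by Bullo and Lynch \cite{BL}. The induction by loops in \S\ref{exact} is in the spirit of \cite{AG,BM}. Theorem C rests on the enlargement technique of Jurdjevic and Kupka \cite{JK} and on Agrachev's convex hull of the conjugates of the drift \cite{Ag}, to which we apply a Liouville theorem. Condition \eqref{trace} resembles the trace condition of Hill and Nacinovich \cite{HN} in CR geometry.

Theorems A, B and C are proved in Parts I, II and III, respectively. The last section contains the examples and describes what remains open. The Liouville theorem is proved in the appendix.

\bigskip
\centerline{\large\it PART I}

\section{Words, loops and good points}

\subsection{Leaves and surrogate fields}
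By the standing assumption, each $\cS^J(y)$ is an immersed submanifold whose tangent spaces are the spaces of values of $\cL^J$ \cite[Ch.~5]{AS}. We give the leaves their intrinsic topology. If $X_1,\dots,X_p$ are local generators of $\cL^J$, then $[\bT,X_i]=\sum_jc_{ij}X_j$ for some functions $c_{ij}$. Hence the vectors $(\Phi^\bT_{\tau*}X_i)(y)$ solve a linear differential system in $\tau$, and their span is constant. Thus the flow of $\bT$ preserves the spaces $\cL^J|_y$, and the $W^\tau_\alpha$ with $\alpha\in J$ are tangent to the leaves of $\cL^J$. We also have
\begin{equation}\label{shift}
\partial_\tau^kW^\tau_\alpha=(-1)^k\Phi^\bT_{\tau*}W^{(k)}_\alpha,\qquad\Phi^\bT_{\sigma*}W^\tau_\alpha=W^{\sigma+\tau}_\alpha .
\end{equation}

\subsection{Regular loops}
If all delays of $v$ are smaller than those of $u$, the concatenation $u*v$ is a word and $\Phi_{u*v}=\Phi_v\circ\Phi_u$. The \emph{curve} of $u$ from $y$ is the broken integral curve traced by the flows in \eqref{word}. We call $u$ a \emph{loop at $y$} if $\Phi_u(y)=y$. In this case $R(u)\subset T_y\cM$ denotes the image of the differential of $(s_1,\dots,s_p)\mapsto\Phi_u(y)$, the letters and delays being fixed. A \emph{regular $J$-loop} is a loop with letters in $J$ and $R(u)=\cL^J|_y$.

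\begin{definition}\label{good}
A point $y$ is \emph{$J$-good} if, for every $T>0$ and every neighbourhood $\cU$ of $y$, there is a regular $J$-loop at $y$ with delays in $(0,T)$ and curve in $\cU$. It is \emph{good} if this holds for $J=\{1,\dots,m\}$.
\end{definition}

\begin{lem}\label{ift}
Let $u$ be a regular $J$-loop at $y$ with curve in an open set $\cU$. Every $y'\in\cS^J(y)$ close to $y$ can be reached from $y$, and can be sent to $y$, by words that differ from $u$ only in the amplitudes and have curves in $\cU$.
\end{lem}
\begin{proof}
Apply the Implicit Function Theorem, in the leaf, to $(s_1,\dots,s_p,y')\mapsto\Phi_u(y')$.
\end{proof}

Varying $\dim\cS(y)$ suitable amplitudes of a regular loop gives a surrogate leaflet of maximal dimension. So a good point is $\bT$-good in the sense of \cite[\S7.2]{GSZ}. If $\cL|_y$ projects onto $\bR^n$, the system is then locally controllable along arbitrarily short final arcs of the reference solution.

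The \emph{linear test} says that $y$ is $J$-good when the $W^{(k)}_\alpha(y)$, $\alpha\in J$, span $\cL^J|_y$. Indeed, by \eqref{shift} the $W^\tau_\alpha(y)$ with $\alpha\in J$ and $0<\tau<T$ then span $\cL^J|_y$, so that some word with zero amplitudes is a regular $J$-loop.

\begin{rem}
In \cite[\S7.2]{GSZ}, goodness for one field $\bT$ is transferred to all analytic solutions ending at the same point. This transfer fails in general. For $\dot q^1=w$, $\dot q^2=(w-t)^2$ and $\bT=\partial_t+f^i\partial_{q^i}$, the linear test holds everywhere and the leaves are the slices $t=\mathrm{const}$. Yet the solution with $w(t)=t$ ends on the boundary of the attainable set, since $\dot q^2\ge0$. This is why we fix $\bT$. A smooth reference control $\bar w(t)$ is handled by adding $\dot{\bar w}^\alpha(t)\,\partial/\partial w^\alpha$ to $\partial_t+f^i\partial_{q^i}$.
\end{rem}

\section{The first criterion: gluing good subsystems}

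\begin{proof}[Proof of Theorem A]
Fix $T>0$ and an open neighbourhood $\cU$ of $y_o$. Among the loops at $y_o$ with delays in $(0,T)$ and curve in $\cU$, choose $u$ so that $R=R(u)$ has maximal dimension. Let $T'\in(0,T)$ be smaller than all delays of $u$. We show that $R$ contains the value at $y_o$ of every admissible bracket.

\smallskip
\emph{Step 1.} Let $v'$ have delays in $(\tau,T')$ and $v''$ have delays in $(0,\tau)$. Suppose that $v'*v''$ is a loop at $y_o$ with curve in $\cU$. We claim that
\begin{equation}\label{pull}
\big(\Phi_{v'}^*W^\tau_\beta\big)(y_o)\in R\qquad\text{for every }\beta .
\end{equation}
Put $v=v'*(\beta,\tau,0)*v''$. Then $R(u*v)=\Phi_{v*}R+R(v)$, and maximality gives $R(v)\subset\Phi_{v*}R$. The derivative with respect to the inserted amplitude is $\Phi_{v''*}\big(W^\tau_\beta(\Phi_{v'}(y_o))\big)$, and it lies in $R(v)$. Applying $\Phi_{v*}^{-1}$ we get \eqref{pull}.

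\smallskip
\emph{Step 2.} Let $(J_1,\dots,J_\ell)$ be admissible, and decrease $T'$ so that $T'<\sigma_o$. Fix delays $T'>\tau_1>\dots>\tau_k>\tau>0$ and letters $\alpha_1,\dots,\alpha_k$ forming $\ell$ consecutive blocks, the $i$-th of which lies in $J_i$. They define a word $v'=v_1*\dots*v_\ell$. Let $s^{(i)}$ be the amplitudes of $v_i$, and put $y_0=y_o$, $y_i=\Phi_{v_i}(y_{i-1})$.

We claim that \eqref{pull} holds if $s^{(1)}$ is small, $s^{(2)}$ is small depending on $s^{(1)}$, and so on. Suppose that $s^{(1)},\dots,s^{(i-1)}$ have been chosen and that the curve traced so far lies in $\cU\cap\cU_o$. There is a regular $J_i$-loop at $y_{i-1}$, with curve in $\cU$ and delays in
$$I_i=\big((i-1)\tau/\ell,\ i\tau/\ell\big).$$
For $i=1$ this is the $J_1$-goodness of $y_o$. For $i\ge2$, the point $y_{i-1}$ lies in $\cS^{J_1\cup\dots\cup J_{i-1}}(y_o)$, so $\Phi^\bT_{-\sigma}(y_{i-1})$ is $J_i$-good for $\sigma=(i-1)\tau/\ell$. Take a regular $J_i$-loop at that point, with delays in $(0,\tau/\ell)$ and curve in $\Phi^\bT_{-\sigma}(\cU)$, and push it forward by $\Phi^\bT_\sigma$, using \eqref{shift}.

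If $s^{(i)}$ is small, $y_i$ is close to $y_{i-1}$ in $\cS^{J_i}(y_{i-1})$. Lemma \ref{ift} then gives a word $\bar v_i$, with delays in $I_i$ and curve in $\cU$, which sends $y_i$ to $y_{i-1}$. Step 1 applies with $v''=\bar v_\ell*\dots*\bar v_1$, and the claim follows.

\smallskip
\emph{Step 3.} Differentiate \eqref{pull} at zero with respect to each amplitude of $v_\ell$, then with respect to each amplitude of $v_{\ell-1}$, and so on. This order is allowed by Step 2, and it gives
$$\big[W^{\tau_1}_{\alpha_1},\big[\dots\big[W^{\tau_k}_{\alpha_k},W^\tau_\beta\big]\dots\big]\big](y_o)\in R .$$
This holds on an open set of delays whose closure contains the origin. Differentiate with respect to the delays and let them tend to $0$. By \eqref{shift}, the values of all admissible brackets lie in $R$. If they span $T_{y_o}\cS(y_o)$, then $u$ is regular, and so $y_o$ is good.

Under the hypothesis of the second statement, every sequence of the given sets $J$ is admissible at every point near $y_o$. Hence all right-nested brackets of the $W^{(k)}_\alpha$ are admissible, and these generate $\cL$.
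\end{proof}

\begin{rem}\label{contains}
Condition $(\alpha)$ of \cite[Thm.~B]{GSZ} gives the linear test. Under condition $(\beta)$, stated in full in \cite[\S7.4]{GSZ}, the leaf is spanned by fields of $V^{II}$ and by brackets $[X,Y]$. Here $Y\in V^{II}$, while $X$ is a combination of the $W^{(k)}_\beta$ for a single letter $\beta$ such that $\{\beta\}$ passes the linear test at $y_o$. So $T_{y_o}\cS(y_o)$ is spanned by the admissible brackets $W^{(j)}_\alpha$ and $[W^{(k)}_\beta,W^{(j)}_\alpha]$, and Theorem A applies.
\end{rem}

\begin{example}
Goodness of each control at $y_o$ alone is not enough. For $\dot q^1=w^1$, $\dot q^2=w^2$, $\dot q^3=(q^1q^2)^2$, with constant reference controls, both $\{1\}$ and $\{2\}$ pass the linear test at the origin. But the origin is not good, since $\partial/\partial q^3\in\cL$ and $\dot q^3\ge0$.
\end{example}

\bigskip
\centerline{\large\it PART II}

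\section{The homogeneous model and the variations}\label{model}

\subsection{The adapted chart}
From now on we work on $\cS=\cS(y_o)$. Give $W^\tau_\alpha$ the weight $l_\alpha$, and a bracket the sum of the weights of its entries. Let $F_k(T)$ be the span of the values at $y_o$ of the brackets of weight at most $k$ of the $W^\tau_\alpha$, $0<\tau<T$. By \eqref{shift}, it contains the values of the corresponding brackets of the $W^{(j)}_\alpha$. In the analytic case these values span it.

Hence $F_k(T)=T_{y_o}\cS$ for all $T$ once $k$ is large. The spaces $F_k(T)$ decrease as $T$ decreases, so there is $T_o>0$ such that $F_k=F_k(T)$ does not depend on $T\le T_o$, for any $k$. All delays will lie in $(0,T_o)$. Let $\mu$ be the least $k$ with $F_k=T_{y_o}\cS$. Set $F_0=0$, $E_k=F_k/F_{k-1}$ and $E=E_1\oplus\dots\oplus E_\mu$. The coordinates of $E_k$ have \emph{degree} $k$, and $\delta_r(x)=(rx_1,\dots,r^\mu x_\mu)$. We use the following classical result.

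\begin{prop}[\cite{BS1,He}]
Let $\mathfrak f_1\subset\mathfrak f_2\subset\cdots$ be spaces of smooth vector fields near $y_o$ in $\cS$, with $[\mathfrak f_i,\mathfrak f_j]\subset\mathfrak f_{i+j}$ and $\mathfrak f_k|_{y_o}=F_k$. There is a chart $x$, centred at $y_o$ and with values in $E$, such that:
\begin{itemize}[leftmargin=20pt]
\item $dx_k$ restricts on $F_k$ to the projection $F_k\to E_k$;
\item every $X\in\mathfrak f_d$ has \emph{order at least $-d$}: the Taylor series of its $x_k$-component contains only monomials of degree at least $k-d$.
\end{itemize}
\end{prop}

We fix such a chart, taking for $\mathfrak f_d$ the span of the brackets of surrogate fields of weight at most $d$. If $X$ has order at least $-d$, then $r^d\delta_{1/r*}X$ converges as $r\to0$, with all derivatives and uniformly on compact sets, to a homogeneous polynomial field $[X]_d$. Taking limits shows that these \emph{principal parts} respect brackets. The value of $[X]_d$ at $0$ is the class of $X(y_o)$ in $E_d$.

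\subsection{The model}
Let $\gn$ be the Lie algebra of the polynomial fields on $E$ whose $x_k$-components have degree less than $k$. It is finite dimensional and nilpotent of step at most $\mu$. The elements of the Lie group $N=\exp\gn$ are maps of the triangular form
\begin{equation}\label{tri}
x_k\longmapsto x_k+p_k(x_1,\dots,x_{k-1}),\qquad1\le k\le\mu .
\end{equation}
Put $\wh W^\tau_\alpha=[W^\tau_\alpha]_{l_\alpha}\in\gn$, and define $\wh\Phi_u\in N$ by \eqref{word} with these fields. We set $P(u)=\wh\Phi_u(0)$. By homogeneity,
\begin{equation}\label{hom}
\wh\Phi_{r\cdot u}=\delta_r\circ\wh\Phi_u\circ\delta_{1/r}\qquad(r\ne0).
\end{equation}
The next lemma shows that the components of $P$ are the variations of the Introduction. It also gives the upper bound by boxes stated there.

\begin{lem}\label{conv}
The $\wh\Phi_u$ with $\|u\|\le C$ lie in a compact subset of $N$, and
$$\delta_{1/r}\big(\Phi_{r\cdot u}(y_o)\big)\longrightarrow P(u)\qquad(r\to0^+)$$
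uniformly on these words. For fixed letters and delays, the convergence is locally $C^1$ in the amplitudes.
\end{lem}
\begin{proof}
The map $\delta_{1/r}\circ\Phi_{r\cdot u}\circ\delta_r$ is given by \eqref{word} with the fields $r^{l_\alpha}\delta_{1/r*}W^\tau_\alpha$. These converge to $\wh W^\tau_\alpha$ with all derivatives, uniformly on compact sets and in $\tau\in[0,T_o]$. The total flow time $\sum|s_i|$ is bounded. So $\wh\Phi_u$ and its partial products stay in a fixed ball of a right invariant metric on $N$. Gronwall's inequality now gives the uniform convergence, whatever the number of letters. The last claim follows from the smooth dependence of flows on vector fields.
\end{proof}

\begin{lem}\label{acc}
For every $T$ there is a word with delays in $(0,T)$ at which $P$ is a submersion.
\end{lem}
\begin{proof}
Choose a word at which $P$ has maximal rank, and let $T'$ be smaller than its delays. The rank is constant for nearby amplitudes, so their image is a submanifold $\Sigma$ of that dimension. Appending $(\alpha,\tau,0)$ with $\tau<T'$ cannot raise the rank. Hence these $\wh W^\tau_\alpha$, and all their brackets, are tangent to $\Sigma$. Since $F_k(T')=F_k$, the brackets span $E$ at $0$. They then span $E$ near $0$, and everywhere by homogeneity. So $\Sigma$ is open.
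\end{proof}

\section{The second criterion: a characterisation of sharply good points}\label{exact}

\subsection{Two lemmas on variations}
Write $P_{<k}=(P_1,\dots,P_{k-1})$, and define $P_{\le k}$ and $E_{<k}$ similarly. Let
$$\Lambda_k(T)=\{P_k(u):\ u\text{ has delays in }(0,T),\ P_{<k}(u)=0\}.$$
It is a cone by \eqref{hom}. By \eqref{tri},
\begin{equation}\label{add}
P_{<k}(u)=P_{<k}(v)=0\ \Longrightarrow\ P_{<k}(u*v)=0,\quad P_k(u*v)=P_k(u)+P_k(v).
\end{equation}
This does not show that $\Lambda_k(T)$ is convex, because words with overlapping delays cannot be concatenated. Nevertheless the following alternative holds.

\begin{lem}\label{cone}
If there is no obstruction of order $k$, then $\Lambda_k(T)$ is dense in $E_k$ for every $T$.
\end{lem}
\begin{proof}
Let $K_T$ be the closure of $\Lambda_k(T)$ and $K=\bigcap_TK_T$. If $a\in\Lambda_k(T)$, then $a+\Lambda_k(T')\subset\Lambda_k(T)$ for small $T'$, by \eqref{add}. Hence $K_T+K\subset K_T$, and $K$ is a closed convex cone.

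Suppose that the subspace $K_0=K\cap(-K)$ is not all of $E_k$, and let $E'$ be a complement. Then $K_T=K_0+(K_T\cap E')$. The closed convex cone $K\cap E'$ contains no line. So there is $\lambda\ne0$ which vanishes on $K_0$ and is positive on $(K\cap E')\setminus\{0\}$. The compact sets
$$\{a\in K_T\cap E':\ |a|=1,\ \lambda(a)\le0\}$$
are nested and have empty intersection, so one of them is empty. For that $T$ we get $\lambda\ge0$ on $K_T$, which is an obstruction. Therefore $K=E_k$.
\end{proof}

Let $(*_k)$ be the following property: for every $T$, there is a word with delays in $(0,T)$ at which $P_{\le k}$ vanishes and is a submersion. Thus $(*_0)$ is trivial and $(*_\mu)$ is condition (3) of Theorem B.

\begin{lem}\label{step}
Assume $(*_{k-1})$. Then each $\Lambda_k(T)$ has non-empty interior. If there is no obstruction of order $k$, then $(*_k)$ holds.
\end{lem}
\begin{proof}
By \eqref{tri}, $N$ acts on $E_{<k}$. By $(*_{k-1})$, the Implicit Function Theorem and \eqref{hom}, every point of $E_{<k}$ can be sent to $0$ by a word with arbitrarily small delays. Take $u$ as in Lemma \ref{acc}, and append a word $v$ that sends $P_{<k}(u)$ to $0$. Since $\wh\Phi_v$ is a diffeomorphism, $P$ is a submersion at $u*v$.

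Varying the amplitudes, we obtain a non-empty open set $O\subset E_k$ and $T'>0$ with this property: each $a\in O$ equals $P_k(u_a)$ for a word $u_a$ with delays in $(T',T)$, at which $P_{<k}$ vanishes and $P$ is a submersion. This proves the first claim.

If there is no obstruction of order $k$, Lemma \ref{cone} gives $a\in O$ and a word $v'$ with delays in $(0,T')$ such that $P_{<k}(v')=0$ and $P_k(v')=-a$. By \eqref{add}, the word $u_a*v'$ is as required in $(*_k)$.
\end{proof}

\subsection{Proof of Theorem B}
The implication (2)$\Rightarrow$(3) follows from Lemma \ref{step} by induction on $k$.

\smallskip
(3)$\Rightarrow$(1). Given $T$, let $u$ be as in (3). Let $u(s)$ be obtained by varying $\dim E$ amplitudes with respect to which $P$ has invertible differential. By Lemma \ref{conv}, the maps $G_r(s)=\delta_{1/r}(\Phi_{r\cdot u(s)}(y_o))$ converge in $C^1$ to $P(u(s))$. So there are a ball $B$ of amplitudes and $c>0$ such that, for all small $r$, the map $G_r$ is a diffeomorphism of $B$ onto an open set containing $\Bx(c)$. Thus $\Bx(cr)$ is covered by the words $r\cdot u(s)$, $s\in B$, which have size $O(r)$. This is (1).

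Moreover, the zero of $G_r$ gives a regular loop of size $O(r)$, whose curve shrinks to $y_o$ as $r\to0$. Hence $y_o$ is good.

\smallskip
(1)$\Rightarrow$(2). Suppose that there is an obstruction. Let $\lambda$ be one of least order $k$, with $\lambda\ge0$ on $\Lambda_k(T)$. By Lemma \ref{step}, $(*_{k-1})$ holds. Choose $T'>0$ and a word $u$ with delays in $(T',T)$ at which $P_{<k}$ vanishes and is a submersion.

Let $a\in E_k\subset E$. By (1), for small $r$ we have $\delta_r(a)=\Phi_{r\cdot v_r}(y_o)$, where the words $v_r$ have bounded size and delays in $(0,T')$. By Lemma \ref{conv}, along a sequence $r\to0$ the maps $\wh\Phi_{v_r}$ converge to some $g\in N$ with $g(0)=a$. Since $g$ fixes the origin of $E_{<k}$, the $E_{<k}$-components $\xi_r$ of $\wh\Phi_{v_r}^{-1}(0)$ tend to $0$. By changing the amplitudes of $u$ we can therefore find words $u_r\to u$ with $P_{<k}(u_r)=\xi_r$. By \eqref{tri},
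$$P_{<k}(u_r*v_r)=0,\qquad P_k(u_r*v_r)\longrightarrow P_k(u)+a .$$
Thus $\lambda(P_k(u)+a)\ge0$ for every $a\in E_k$, which is impossible.

\smallskip
Finally, let all weights be $1$ and let $\lambda$ be an obstruction of least order $k$, with $\lambda\ge0$ on $\Lambda_k(T)$. If $k$ is odd, \eqref{hom} with $r=-1$ gives $\Lambda_k(T)=-\Lambda_k(T)$. So $\lambda$ vanishes on $\Lambda_k(T)$, which has interior points by Lemma \ref{step}. This contradicts $\lambda\neq0$. \qed

\subsection{Consequences}
\begin{cor}\label{three}
Let all weights be $1$ and suppose that $F_{2j}=F_{2j-1}$ for all $j\ge2$, as happens when $\mu\le3$. Then $y_o$ is sharply good if and only if the following holds. For every $T>0$ and every covector $\lambda$ that vanishes on $F_1$ but not on $F_2$, there is a word with delays in $(0,T)$ such that, with $X_i=W^{\tau_i}_{\alpha_i}$,
$$\sum_is_iX_i(y_o)=0,\qquad\sum_{i<j}s_is_j\,\lambda\big([X_i,X_j](y_o)\big)<0 .$$
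\end{cor}
\begin{proof}
By Theorem B, the least order of an obstruction can only be $2$. Put $X=\sum s_iX_i$. For a function $\varphi$, Taylor's formula gives
$$\varphi\circ\Phi_{r\cdot u}=\varphi+rX\varphi+\frac{r^2}2\Big(X^2\varphi+\sum_{i<j}s_is_j[X_i,X_j]\varphi\Big)+O(r^3).$$
So $P_1(u)=X(y_o)$. When this vanishes, $P_2(u)=\frac12\sum_{i<j}s_is_j[X_i,X_j](y_o)$ modulo $F_1$.
\end{proof}

\begin{rem}
The points covered by \cite[Thm.~B]{GSZ} are sharply good for suitable weights. In the analytic situation of Remark \ref{contains}, give weight $2$ to the letters that pass the linear test at $y_o$, and weight $3$ to the others. Then $\mu\le5$.

The proof of Theorem A is valid for arbitrary analytic fields $\bT$ and $W_\alpha$. Apply it on $\bR\times E$ to $\partial/\partial t$ and $\wh W^{-t}_\alpha$, whose surrogate fields at $t=0$ are the $\wh W^\tau_\alpha$. A bracket of depth at least two in a single letter of weight $2$ has its value at $y_o$ in $F_2$, so its principal part vanishes at $0$. These letters therefore pass the linear test in the model too. Hence all brackets of weight at most $5$ are admissible there, up to sign, and (3) follows.
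\end{rem}

\bigskip
\centerline{\large\it PART III}

\section{The third criterion: trace chains}

\subsection{Free curves}
For $0<a<b<T_o$, let $\Gamma(a,b)$ be the closure in $N$ of the set of the $\wh\Phi_u$ with delays in $(a,b)$. Then
\begin{equation}\label{semi}
\Gamma(a,b)\,\Gamma(b,c)\subset\Gamma(a,c).
\end{equation}

\begin{definition}
A smooth curve $Y:(0,T_o)\to\gn$ is \emph{free} if $\exp(sY(\tau))\in\Gamma(a,b)$ for all $s\in\bR$, all $a<b$ and all $\tau\in[a,b]$.
\end{definition}

By continuity, it is enough to check this for $\tau=b$. The curves $\tau\mapsto\wh W^\tau_\alpha$ are free.

If $Y_0,\dots,Y_p$ are free and $\tau\in[a,b]$, then $\Gamma(a,b)$ contains the whole group generated by the $\exp(sY_j(\tau))$. To see this, evaluate the factors of a product at distinct, suitably ordered times in $(a,b)$, use \eqref{semi}, and let these times tend to $\tau$. This group is the connected subgroup whose Lie algebra is generated by the $Y_j(\tau)$. Consequently, \emph{brackets of free curves are free, and so are their linear combinations with coefficients depending smoothly on $\tau$.}

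Differentiation with respect to $\tau$, denoted by a prime, does not preserve freeness in general. To treat it, let $H$ be the simply connected free nilpotent group of step $\mu$ on generators $e_0,\dots,e_p$. For a function $\varphi$ on $H$, put
$$D_j\varphi(\eta)=\frac d{ds}\Big|_{s=0}\varphi\big(\exp(se_j)\eta\big),\qquad\Delta=D_0+\sum_{j=1}^pD_j^2 .$$
Polynomials on $H$ are understood in exponential coordinates. The following Liouville property is proved in Appendix \ref{app}.

\begin{lem}\label{liou}
A polynomial $\varphi$ on $H$ which is bounded below and satisfies $\Delta\varphi=0$ is constant.
\end{lem}

\begin{prop}\label{key}
If $Y_0,\dots,Y_p$ and $Z=Y_0'+\sum_{j=1}^p[Y_j,Y_j']$ are free, then $Y_0',\dots,Y_p'$ are free.
\end{prop}
\begin{proof}
Let $\pi_\tau:H\to N$ be the homomorphism with $\pi_\tau(\exp se_j)=\exp(sY_j(\tau))$. It depends smoothly on $\tau$.

\smallskip
\emph{Step 1.} Fix $\tau$, and let $\mathfrak k$ be the Lie algebra generated by $Z(\tau)$ and the $Y_j(\tau)$. Define
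$$\xi:H\to\gn,\qquad\xi(\eta)=\frac d{dh}\Big|_{h=0}\pi_\tau(\eta)^{-1}\circ\pi_{\tau+h}(\eta).$$
This map is polynomial, because $\gn$ is nilpotent, and $\xi(1)=0$. By the variation formula for flows,
$$\xi\big(\exp(se_j)\eta\big)=\xi(\eta)+\pi_\tau(\eta)^*\int_0^s\exp(\sigma Y_j)^*Y_j'\,d\sigma ,$$
all curves being evaluated at $\tau$. Hence $D_j\xi(\eta)=\pi_\tau(\eta)^*Y_j'$ and $D_j^2\xi(\eta)=\pi_\tau(\eta)^*[Y_j,Y_j']$. It follows that
$$\Delta\xi(\eta)=\pi_\tau(\eta)^*Z\in\mathfrak k .$$

Let $\mathcal C$ be the convex hull of $\xi(H)+\mathfrak k$. A linear form $\lambda$ that is bounded below on $\mathcal C$ vanishes on $\mathfrak k$. Lemma \ref{liou} then applies to $\lambda\circ\xi$, so $\lambda$ vanishes on $\mathcal C$. By separation, $\mathcal C$ is dense in its linear span, and being convex it equals that span. In particular $\mathcal C$ contains all multiples of $Y_j'(\tau)=D_j\xi(1)$.

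\smallskip
\emph{Step 2.} We claim that, for $V\in\mathcal C$ and small $h>0$, there is
\begin{equation}\label{tang}
g_h\in\Gamma(\tau-h,\tau)\qquad\text{with}\qquad g_h=\exp\big(hV+O(h^2)\big).
\end{equation}
Write $V=A+\sum c_i\xi(\eta_i)$, with $A\in\mathfrak k$, $c_i>0$ and $\sum c_i=1$. Put $t_0=\tau$ and $t_i=t_{i-1}-c_ih$. By \eqref{semi}, applied to the two halves of $[t_i,t_{i-1}]$, the element
$$\pi_{t_i}(\eta_i)^{-1}\circ\pi_{t_{i-1}}(\eta_i)=\exp\big(c_ih\,\xi(\eta_i)+O(h^2)\big)$$
belongs to $\Gamma(t_i,t_{i-1})$. For $i=1$ it remains there if $\pi_\tau(\eta_1)$ is replaced by $\pi_\tau(\eta_1)\circ\exp(hA)$, which lies in the connected group of $\mathfrak k$. The product of these elements is the required $g_h$.

\smallskip
\emph{Step 3.} Fix $j$, $c\in\bR$ and $a<b$. Let $g:[a,b]\to N$ solve
$$-\partial_\tau g=c\,Y_j'(\tau)\circ g,\qquad g(b)=\mathrm{id}.$$
Let $\rho(\tau)$ be the distance from $g(\tau)$ to $\Gamma(\tau,b)$ in a left invariant metric, where $\Gamma(b,b)=\{\mathrm{id}\}$. For each fixed $\tau$, apply \eqref{tang} with $V=cY_j'(\tau)$. By \eqref{semi} and left invariance,
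$$\rho(\tau-h)\le\rho(\tau)+O(h^2).$$
Since $\Gamma(\tau,b)$ grows as $\tau$ decreases, we also have $\rho(\tau')\le\rho(\tau)+M(\tau-\tau')$ for $\tau'<\tau$, with a constant $M$.

Given $\varepsilon>0$, consider the set of $\tau\in[a,b]$ with $\rho(\tau)\le\varepsilon(b-\tau)$. It contains $b$. By the second inequality it contains its infimum, and by the first this infimum is $a$. As $\varepsilon$ is arbitrary, $g(a)\in\Gamma(a,b)$.

Now use this on $[a',b]\subset[a,b]$ with $c=s/(b-a')$, and let $a'\to b$. The resulting elements $g(a')$ tend to $\exp(sY_j'(b))$, which therefore lies in $\Gamma(a,b)$. So $Y_j'$ is free.
\end{proof}

\subsection{Proof of Theorem C}
Decrease $T_o$ so that the points $\Phi^\bT_{-\tau}(y_o)$, $0\le\tau\le T_o$, lie in the domain of the chain. By \eqref{shift}, if $X\in V^{II}$ then $\Phi^\bT_{\tau*}X$ is tangent to $\cS$ and has order at least $-1$. If $X\in V^{II}+[V^{II},V^{II}]$, it has order at least $-2$. In these two cases, with $d=1$ and $d=2$ respectively, put
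$$S_dX(\tau)=\big[\Phi^\bT_{\tau*}X\big]_d\in\gn .$$
Then $S_2$ vanishes on $V^{II}$. For any function $\varphi$ we have
$$S_d(\varphi X)(\tau)=\varphi\big(\Phi^\bT_{-\tau}(y_o)\big)S_dX(\tau),\qquad S_d[\bT,X]=-(S_dX)',$$
and $S_2[X,\widetilde X]=[S_1X,S_1\widetilde X]$ for $X,\widetilde X\in V^{II}$.

We claim that $S_1X$ is free for every $X\in V_i$. This is clear for $i=0$. If it holds for $i$, then $S_2X$ is free for every $X\in V^{II}+[V_i,V_i]$. Apply $S_2$ to \eqref{trace}, and put $Y_0=S_2Y$ and $Y_j=S_1X_j$. We find that $Y_0'+\sum[Y_j,Y_j']$ is free. By Proposition \ref{key}, the curves $S_1[\bT,X_j]=-Y_j'$ are free, and the claim holds for $i+1$.

By the spanning hypothesis, finitely many fields $S_1X(0)$, with $X\in V_\nu$, generate a Lie algebra whose values at the origin span $E$. The same is true of the fields $S_1X(\tau)$ for small $\tau>0$. So the orbit of $0$ under the group they generate is a neighbourhood of $0$. Since these curves are free, for every $T'>0$ the closure of
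$$\{\wh\Phi_v^{-1}(0):\ v\text{ has delays in }(0,T')\}$$
contains a neighbourhood of $0$. This set is invariant under dilations by \eqref{hom}, so it is dense in $E$.

Given $T$, take $u$ as in Lemma \ref{acc} and $T'$ smaller than its delays. After a small change of the amplitudes, $P$ is still a submersion at $u$ and $P(u)=\wh\Phi_v^{-1}(0)$ for some $v$ with delays in $(0,T')$. Then $u*v$ satisfies condition (3) of Theorem B, so $y_o$ is sharply good.

Finally, assume analyticity and \eqref{simple}. The modules $V_k$ generated by the $W^{(j)}_\alpha$ with $j\le k$ form a trace chain of any length. Each $F_d$ is spanned by finitely many brackets of the $W^{(j)}_\alpha$, so the spanning hypothesis holds for large $\nu$. \qed

\section{Applications and open questions}\label{examples}

In both examples the reference controls are constant and $W_\alpha=\partial/\partial w^\alpha$.

\begin{example}\label{harm}
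Let $\mu\ge4$. Let $h=(h_1,h_2,\dots)$ list bases of the spaces of homogeneous harmonic polynomials on $\bR^3$ of degrees $2,\dots,\mu$, with $h_1$ of degree $\mu$. Consider
$$\dot q=w\in\bR^3,\qquad\dot z=h(q).$$
Here $W^{(1)}_\alpha=-\partial/\partial q^\alpha$ and $W^{(2)}_\alpha=\partial_\alpha h\cdot\partial_z$. For $k\ge2$ the $W^{(k)}_\alpha$ have only $z$-components, which do not depend on $z$, so they commute. The sum in \eqref{simple} thus vanishes for $k\ne1$, and for $k=1$ it vanishes because $h$ is harmonic. By Theorem C every point is sharply good. The depth at the origin is $\mu$, so \cite[Thm.~B]{GSZ} does not apply there.

This system is control-affine, with $f_0=h\cdot\partial_z$ and $f_\alpha=\partial/\partial q^\alpha$. Give arbitrary weights to these fields, and let $f_\alpha$ be the lightest of $f_1,f_2,f_3$. At the origin, the bad bracket $\ad^2_{f_\alpha}f_0$ has a non-zero component along the quadratic harmonics, and no lighter bracket has one. So the conditions that compensate each bad bracket, such as \cite[Thm.~1.8]{BM}, fail. Symmetrising over the controls as in \cite{Su} does not help, because $\sum_\alpha\ad^4_{f_\alpha}f_0$ is not compensated either: $\sum_\alpha\partial_\alpha^4\operatorname{Re}(q^1+iq^2)^4=48$. The quadratic brackets do not vanish, so \cite[Cor.~1.14]{BP} does not apply. Second order criteria do not see the components of degree at least $3$.

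The example was kept simple, and its controllability can also be checked by a direct convexity argument. Its purpose is to separate Theorem C from these bracket criteria.
\end{example}

\begin{example}\label{mixed}
Add to Example \ref{harm} a fourth control and the equations
$$\dot q^4=w^4,\qquad\dot\zeta=(q^4)^2+q^4z_1^\kappa\qquad(\kappa\ge1).$$
For unit weights, $d\zeta$ is an obstruction of order $2$ at the origin, so Theorem C cannot apply. The compensation conditions fail for the same reason as before.

Let $J=\{1,2,3\}$. The submanifold $w^4=q^4=\zeta=0$ is invariant under $\bT,W_1,W_2,W_3$, and it carries the system of Example \ref{harm}. So the origin is $J$-good. The field $\partial/\partial z_1$ is a constant linear combination of brackets with letters in $J$. Moreover,
$$W_4^{(1)}=-\frac\partial{\partial q^4},\qquad W_4^{(2)}=(2q^4+z_1^\kappa)\frac\partial{\partial\zeta},\qquad\ad^\kappa_{\partial/\partial z_1}W_4^{(2)}=\kappa!\,\frac\partial{\partial\zeta}.$$
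Hence the admissible brackets span the leaf, and the origin is good by Theorem A. In particular, the system is small-time locally controllable there with arbitrarily small controls.
\end{example}

Theorem B characterises sharp goodness for given weights. It does not characterise goodness itself, as Example \ref{mixed} shows, and we have no effective characterisation of that weaker property. Our weights also leave time unscaled, so we do not claim to recover the criteria of \cite{Su,BS2,BM} in which time is rescaled. It would be interesting to know whether an analogue of Lemma \ref{cone} holds along non-stationary solutions when the delays shrink together with the amplitudes.

\appendix
\bigskip
\centerline{\large\it APPENDIX}

\section{The proof of Lemma \ref{liou}}\label{app}

The lemma is closely related to Bony's maximum principle \cite{Bo}. We give an algebraic proof.

Give $e_0$ degree $2$ and the other generators degree $1$. Then $\Delta$ lowers the weighted degree of homogeneous polynomials by $2$. Suppose that $\varphi$ is not constant, and let $\psi\ne0$ be its homogeneous part of highest degree. Then $\psi\ge0$, $\Delta\psi=0$ and $\psi(1)=0$.

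For a polynomial $f$ and $t\ge0$, put $m_t(f)=(e^{t\Delta}f)(1)$, which is a finite sum. The operator $e^{tD_0}$ is a translation, and $e^{tD_j^2}$ is a Gaussian average of the translations $e^{sD_j}$. All of them preserve non-negativity. By the Lie product formula on the polynomials of bounded degree, so does $e^{t\Delta}$. Hence $m_t(f)\ge0$ whenever $f\ge0$.

Let $\mathcal I$ be the set of polynomials $f$ with $m_t(f^2)=0$ for all $t\ge0$. By the Cauchy--Schwarz inequality, $f\in\mathcal I$ if and only if $m_t(fg)=0$ for all $t\ge0$ and all polynomials $g$. So $\mathcal I$ is a vector space, and taking $t=0$ shows that its elements vanish at $1$.

The form $(f,g)\mapsto m_t(\psi fg)$ is positive semidefinite, and $m_t(\psi)=\psi(1)=0$. Therefore $m_t(\psi^2)^2\le m_t(\psi)\,m_t(\psi^3)=0$, and $\psi\in\mathcal I$.

Let $f\in\mathcal I$. Differentiating $m_t(fg)=0$ with respect to $t$, and using $m_t(f\Delta g)=0$, we obtain
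$$m_t(g\,\Delta f)+2\sum_{j=1}^pm_t(D_jf\,D_jg)=0 .$$
For $g=f$ the first term vanishes, so $D_jf\in\mathcal I$ for $j\ge1$. For arbitrary $g$ it then follows that $\Delta f\in\mathcal I$. Hence $D_0f=\Delta f-\sum_jD_j^2f\in\mathcal I$.

Thus all iterated derivatives of $\psi$ along $D_0,\dots,D_p$ lie in $\mathcal I$, and so they vanish at $1$. These fields generate the Lie algebra of right invariant fields of $H$. It follows that $\psi=0$, a contradiction. \qed

\end{document}
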